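# On-Ramps, Off-Ramps and the Price of Anarchy in Packet Routing Games with FIFO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmand, Schürenberg and Strehler showed that the makespan price of anarchy of uniformly fastest route equilibria on linear multigraphs lies between $\frac{\mathrm e}{\mathrm e-1}$ and $2$ when all players travel from one end to the other. We ask what happens when players join and leave along the way. We answer this for the same equilibria and objective, on linear multigraphs and more generally on in-trees of parallel edges. With arbitrary origins and starting times and a common destination, the price of anarchy is exactly $2$. With $D$ destinations it is exactly $2+(D-1)\frac{\mathrm e}{\mathrm e-1}$. If all players start at the same node and time, it is exactly $D\frac{\mathrm e}{\mathrm e-1}$, and the case $D=1$ closes the gap above. With $n$ players and any number of destinations it is $\Theta(\log n)$. All these bounds are also tight for the price of stability.

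## 1 Introduction

### 1.1 Motivation

A linear multigraph is a simple model of a highway: a sequence of junctions, with several parallel roads from each junction to the next. Schmand, Schürenberg and Strehler [13] proved that selfish routing with first-in, first-out (FIFO) queues on such a graph takes at most twice the optimal time. All their players start together at the first junction and drive to the last one.

Highways also have on-ramps and off-ramps. Players who join downstream can fill the fast roads before the others arrive. Players who leave early can hold up those with a long way to go. The same player may suffer both effects many times, so it is not clear that any constant bound survives. We determine the cost of each kind of ramp. The two turn out to be very different: any number of on-ramps together cost a factor of at most $2$, while every further off-ramp adds $\frac{\mathrm e}{\mathrm e-1}$ to the worst-case ratio.

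### 1.2 Informal Model Description

The network is a tree directed towards its root, in which every link is a bundle of parallel edges. Each edge has a positive integral transit time and a FIFO queue that releases one packet per time step. Each player has an origin, a destination and a starting time, and she chooses one edge from every bundle on her way. In a *uniformly fastest route (UFR) equilibrium* [12], no player can reach any node of her route earlier by changing her choices. The social cost is the time at which the last player arrives.

### 1.3 Related Literature

The game was introduced by Werth et al. [15]. For players with different origins and destinations in general networks, equilibria need not exist, and deciding their existence is hard [15, 8]. Cao et al. [2] prove existence for a common destination when ties are broken by edge priorities. Scarsini et al. [12] analyze UFR equilibria on linear multigraphs for one commodity whose inflow does not exceed the capacity.

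The closest work is [13], which gives the bounds $\frac{\mathrm e}{\mathrm e-1}$ and $2$ for one origin and one destination. A recent report [10] obtains the value $7/5$ for two layers, and still lists $2$ as the best bound for all linear multigraphs. We know of no earlier bound for this graph class with several origins or destinations.

The continuous counterpart is the Nash flow over time of Koch and Skutella [9], extended to several terminals by Sering and Skutella [14]. For one commodity, Bhaskar et al. [1] obtain the ratio $\frac{\mathrm e}{\mathrm e-1}$ after reducing capacities, and Correa et al. [4] obtain it after reducing the inflow. The latter also show that no reduction is needed on chains of parallel paths, and Chen et al. [3] extend the underlying monotonicity property to a larger class. These results concern a single source and a single sink, and they do not cover indivisible packets.

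### 1.4 Our Contribution

Let $\eta=\frac{\mathrm e}{\mathrm e-1}$. We prove the following worst-case values for UFR equilibria and the makespan.

| Origins and starting times | Destinations | Price of anarchy and of stability |
|---|---|---|
| common | one | $\eta$ |
| common | at most $D$ | $D\eta$ |
| arbitrary | one | $2$ |
| arbitrary | at most $D$ | $2+(D-1)\eta$ |
| arbitrary, at most $n$ players | arbitrary | $\Theta(\log n)$ |

The upper bounds hold on all in-trees of parallel edges. They even hold against an optimum that may ignore FIFO. The lower bounds use only linear multigraphs, at most two origins, and starting time $0$. The lower bound in the first row is due to [13], and our other constructions for $\eta$ build on theirs.

The main tool is a property that passes through a bundle without loss. If selfish players enter a bundle at no less than half the pace of some schedule, they also leave it at no less than half that pace. So with a common destination, the $j$-th arrival in equilibrium takes at most twice as long as in any schedule, for every $j$. In the language of [7], every equilibrium is a 2-time-approximate earliest arrival flow. This resembles the bicriteria bound of Roughgarden and Tardos [11], with time in place of demand.

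Section 2 fixes the model, Section 3 proves the upper bounds, and Section 4 gives the lower bounds and a consequence for continuous flows.

## 2 Preliminaries

A *tree multigraph* arises from a rooted tree by directing all edges towards the root and replacing each by one or more parallel edges. For a node $v$ other than the root, the edges from $v$ to its parent $v^+$ form the *layer* $E_v$. If the tree is a path ending in the root, the graph is a *linear multigraph*.

Each edge $e$ has a transit time $\tau(e)\in\mathbb N_{>0}$. We number the edges of $E_v$ so that their transit times satisfy $\tau^v_1\le\tau^v_2\le\dots$, and we put $\tau^v_r=\infty$ for $r>|E_v|$. Each of the $n$ players has an origin, a starting time in $\mathbb N_{\ge0}$, and a destination that is a proper ancestor of her origin. A *state* assigns to each player a path from her origin to her destination. We write $x^+=\max\{x,0\}$ for a number $x$.

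**Network Loading.** A *slot* is a pair $(e,t)$ with $t\in\mathbb N_{\ge0}$. A player who takes it leaves the queue of $e$ at time $t$ and reaches the head of $e$ at time $t+\tau(e)$. The users of $E_v$ are ordered by their arrival time at $v$, where starting at $v$ counts as arriving. A slot is *available* to a player if it is not earlier than her arrival and no predecessor in this order has taken it. Each player takes the first available slot of her edge.

Our results hold for both of the following tie-breaking rules.

- Under the *index rule* of [13], the smaller player index goes first.
- Under the *inherited rule*, the ways of entering $v$ (each incoming layer, and starting at $v$) have a fixed ranking. Players from the same layer keep their previous order, and players starting at $v$ are ordered by index.

**Social Objective.** A *schedule* gives each player one slot in every layer of her route, such that no slot is used twice and nobody leaves a node before reaching it. Every state induces a schedule. The *completion time* $C(S)$ of a state or schedule $S$ is the last arrival time of a player at her destination.

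**Example.** Join $v_0$ to $v_1$ by one edge of transit time $1$. Join $v_1$ to $v_2$ by one edge of transit time $1$ and $M$ edges of transit time $M+1$. At time $0$, let $M$ players start at $v_0$ and $M$ at $v_1$, all heading for $v_2$. Selfish players never take a slow edge, so the last one arrives at time $2M$. If those starting at $v_1$ take the slow edges, everybody arrives by time $M+1$.

**Equilibria.** A state is a *UFR equilibrium*, or simply an *equilibrium*, if no player can reach a node of her route earlier by changing her path. A state is *locally fastest* if, in every layer, each player takes an available slot that brings her to the head as early as possible. Such states always exist, as they can be built layer by layer from the leaves.

We call a game *ordered* if its graph is a linear multigraph, all starting times are $0$, and players whose origins are closer to the root have smaller indices. The games of [13] are ordered. The next lemma is proved in the appendix.

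**Lemma 1.** *Every equilibrium is locally fastest. The converse holds under the inherited rule, and under both rules in ordered games. In a locally fastest state of an ordered game, the order at every node is the order of the indices.*

Thus equilibria always exist under the inherited rule. Under the index rule they may fail to exist in games that are not ordered (see the appendix). Our upper bounds hold for all locally fastest states, and our lower bounds use ordered games.

**Price of Anarchy and Price of Stability.** For a game with an equilibrium, the price of anarchy (PoA) is the largest completion time of an equilibrium divided by the smallest completion time of a state. The price of stability (PoS) uses the best equilibrium instead. For a class of games we take suprema.

**Understanding an Optimal Schedule.** For a sequence of consecutive layers, let $L_r$ be the sum of their values $\tau^v_r$.

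**Lemma 2.** *If a schedule with completion time at most $T$ sends $N$ players through all these layers, then $N\le\sum_{r\ge1}(T+1-L_r)^+$. In particular, $N>(k-1)T$ implies $L_k\le T$.*

*Proof.* By the theorem of Ford and Fulkerson [5], $N$ is at most the maximum of $(T+1)|x|-\sum_e\tau(e)x_e$ over integral static flows $x$ through the layers, with unit capacities. A flow of value $k$ has cost at least $L_1+\dots+L_k$, which gives the bound. For the second claim, note that every summand is at most $T$. ∎

## 3 Upper Bounds on the Price of Anarchy

Throughout this section, $S$ is a locally fastest state, $S^*$ is any schedule, and $T=C(S^*)$. The arguments work for any way of ordering players who reach a node simultaneously.

We begin with a single layer, whose edges $e_1,e_2,\dots$ have transit times $\tau_1\le\tau_2\le\dots$. Number its users in their order at the tail. Let $a_j$ and $b_j$ be the times at which the $j$-th user reaches the tail and the head in $S$, with $b_j=-\infty$ for $j\le0$. The *greedy queue state* of [13] is the locally fastest state in which every indifferent player picks the edge with the smallest number.

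**Lemma 3.** *We have $b_1\le b_2\le\dots$ and*
$$b_j\le\min_r\ \max\{a_j+\tau_r,\ b_{j-r}+1\}.\tag{1}$$
*Equality holds in the greedy queue state.*

*Proof.* Every slot available to user $j+1$ was available to user $j$, so $b_j\le b_{j+1}$. Fix $r$ and let $t$ be the maximum in (1). None of the $r$ slots $(e_q,t-\tau_q)$ with $q\le r$ is earlier than $a_j$. At most $r-1$ predecessors of $j$ reach the head at time $t$, so one of these slots is available. This proves (1).

In the greedy queue state, let $j$ use $e_r$ and put $t=b_j$, so that $t\ge a_j+\tau_r$. All slots $(e_q,t-\tau_q)$ with $q<r$ are taken by predecessors, since $j$ would prefer them. No predecessor takes such a slot with $q>r$, since she would prefer $(e_r,t-\tau_r)$. So exactly $r-1$ predecessors arrive at time $t$, and $b_{j-r}+1\le t$. ∎

This gives a short proof of a monotonicity property, which was shown for one origin in [13].

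**Lemma 4.** *In a game with a common destination, postpone some starting times. The greedy queue state of the new game has completion time at least $C(S)$.*

*Proof.* The right-hand side of (1) is monotone in $a_j$ and in the earlier values $b_{j-r}$. So if the sorted arrival times at the tail of a layer are pointwise at least those of $S$, the same is true at the head. Merging sorted lists at a node preserves this relation. The claim follows by induction from the leaves. ∎

We now come to the key lemma. For one layer, let $A(t)$ and $B(t)$ count its users who have reached the tail and the head by time $t$ in $S$. Define $A^*$ and $B^*$ in the same way for $S^*$.

**Lemma 5.** *If $A(2t)\ge A^*(t)$ for all integers $t$, then $B(2t)\ge B^*(t)$ for all integers $t$.*

*Proof.* Fix an integer $H\ge0$. Call a slot $(e,t)$ of the layer *early* if $t+2\tau(e)\le2H$. Let $\theta$ be the latest time of an early slot that is unused in $S$, and let $\theta=-1$ if there is none. Put
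$$x=H-\lceil\theta/2\rceil,\qquad y=H-\lfloor\theta/2\rfloor .$$

In $S^*$, a player who reaches the head by time $H$ either reaches the tail by time $\lfloor\theta/2\rfloor$ or takes a slot $(e,t)$ with $\lfloor\theta/2\rfloor<t\le H-\tau(e)$. Hence
$$B^*(H)\le A^*(\lfloor\theta/2\rfloor)+\sum_e(y-\tau(e))^+.\tag{2}$$

In $S$, consider the $A(\theta)$ players who reach the tail by time $\theta$. There are none if $\theta=-1$. Otherwise the unused early slot at time $\theta$ was available to each of them, and its edge has transit time at most $x$. So they all reach the head by time $\theta+x\le2H$. In particular, they take at most $(x-\tau(e))^+$ slots of $e$ later than $\theta$.

Since $x+y=2H-\theta$ and $y-x\in\{0,1\}$, the number of early slots of $e$ later than $\theta$ is
$$(2H-2\tau(e)-\theta)^+=(x-\tau(e))^++(y-\tau(e))^+.$$
All these slots are used, and their users reach the head by time $2H$. Therefore
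$$B(2H)\ge A(\theta)+\sum_e(y-\tau(e))^+ .$$
Comparing this with (2) and using $A(\theta)\ge A^*(\lfloor\theta/2\rfloor)$ finishes the proof. ∎

**Theorem 1.** *Consider a game on a tree multigraph with a common destination and arbitrary origins and starting times. For every $j$, the $j$-th arrival time at the destination in $S$ is at most twice the $j$-th arrival time in $S^*$. In particular, $C(S)\le2T$.*

*Proof.* We show by induction from the leaves that, at every node, at least as many players have arrived by time $2t$ in $S$ as by time $t$ in $S^*$. This is clear for the players who start at the node. For the players from each incoming layer it follows from Lemma 5, because everyone who reaches the tail of that layer uses it. Adding these counts completes the induction. ∎

The factor $2$ therefore also holds for the sum of the arrival times and for all their $\ell_p$-norms. If the players start together, the factor for the makespan improves. As in [1, 4], the constant comes from comparing the equilibrium with a flow of restricted rate. Here we can use all rates at once.

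**Theorem 2.** *If all players have the same origin, the same destination and starting time $0$, then $C(S)\le\eta T$.*

*Proof.* Write $C=C(S)$ and assume $C>T$. Suppose first that the route has one layer. Then the last player finds every slot that reaches the head by time $T$ taken. But $S^*$ shows that there are at least $n$ such slots, a contradiction. So there are at least two layers, and $L_1\ge2$.

Fix $k$ with $L_k<\infty$. If $a_j\le\alpha+\lfloor(j-1)/k\rfloor$ for all $j$ in some layer, then (1) with $r=k$ gives $b_j\le\alpha+\tau_k+\lfloor(j-1)/k\rfloor$ by induction on $j$. Applying this to every layer yields
$$C\le L_k+\frac{n-1}{k}.$$
Thus, for $t\le T$, at most $(n-1)/(C-t)$ values of $k$ satisfy $L_k\le t$. By Lemma 2,
$$n\le\sum_{t=2}^T|\{k:L_k\le t\}|\le n\sum_{u=C-T}^{C-2}\frac1u\le n\ln\frac{C-3/2}{C-T-1/2},$$
where the last step uses $\frac1u\le\int_{u-1/2}^{u+1/2}\frac{dz}{z}$. Rearranging gives $(\mathrm e-1)C\le\mathrm eT+(\mathrm e-3)/2<\mathrm eT$. ∎

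We next combine the two theorems to handle several destinations.

**Theorem 3.** *In a game on a tree multigraph with at most $D$ distinct destinations, $C(S)\le(2+(D-1)\eta)\,T$. If all players have the same origin and starting time $0$, then $C(S)\le D\eta T$.*

*Proof.* Put $f(q)=2+(q-1)\eta$. For a destination $d$, let $\Theta(d)$ be the last time at which a player reaches $d$ through an incoming layer in $S$. We show by induction that $\Theta(d)\le f(q)T$, where $q$ is the number of destinations in the subtree of $d$, including $d$.

Let $u_1,\dots,u_p$ be the destinations below $d$ that have no other destination between them and $d$. Let $R$ be the subtree of $d$ without the nodes strictly below the $u_i$. Every player who uses a layer of $R$ travels on to $d$. Call her *old* if her origin lies strictly below some $u_i$, and *new* otherwise. On $R$, the state $S$ is a locally fastest state of a game with common destination $d$. In this game an old player starts at the node $u_i$ on her route, at the time she reaches it in $S$. If $p=0$, Theorem 1 gives the claim.

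Otherwise, postpone all old players to the time
$$\Theta=\max\{2T,\Theta(u_1),\dots,\Theta(u_p)\}$$
and consider the greedy queue state. By Lemma 4, its completion time is at least $\Theta(d)$.

On their own, the new players would finish by time $2T$, by Theorem 1. So they precede all old players everywhere and take only slots earlier than $\Theta$. The old players thus have $R$ to themselves. Had they started at the $u_i$ at time $0$, the restriction of $S^*$ would bring them to $d$ by time $T$. There are two cases.

- If $p=1$, Theorem 2 gives $\Theta(d)\le\Theta+\eta T\le(f(q-1)+\eta)T=f(q)T$.
- If $p\ge2$, the subtree of each $u_i$ contains at most $q-2$ destinations. Theorem 1 gives $\Theta(d)\le\Theta+2T\le(f(q-2)+2)T\le f(q)T$.

With a common origin and starting time $0$, all destinations lie on one path. The first has $\Theta(d)\le\eta T$ by Theorem 2. For each later one, $p=1$ and there are no new players, so we may take $\Theta=\Theta(u_1)$. Each destination then adds at most $\eta T$. ∎

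Finally, we show that a large ratio requires exponentially many players. The proof traces the delay of the last player backwards, in the manner of the delay-sequence arguments of packet routing [6].

**Theorem 4.** *In every game with $n$ players on a tree multigraph, $C(S)\le(4+11\log_2n)\,T$.*

*Proof.* Let $n_v$ be the number of players whose origin lies in the subtree of $v$. Let $X(v,t)$ be the set of users of $E_v$ who reach $v^+$ at time $t$ or later in $S$. We define a walk on pairs $(v,t)$ and track $X=X(v,t)$ and its density $\rho=|X|/n_v$. The walk begins with the last layer of a last player and $t=C(S)$, so initially $\rho\ge1/n$. We always have $\rho\le1$.

A step depends on a parameter $k\le|E_v|$. Let $j$ be the first member of $X$ in the order at $v$. By (1), one of the following cases applies.

1. We have $b_{j-k}\ge t-1$. We move to $(v,t-1)$, and $X$ gains at least $k$ players.
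2. All members of $X$ reach $v$ at time $t'=t-\tau^v_k$ or later. If $t'\le T$, we stop. Otherwise none of them starts at $v$, so each comes from a child of $v$. By averaging, some child $u$ with $n_u>0$ supplies at least $\rho n_u$ of them, and we move to $(u,t')$. The density does not decrease, and $X$ loses at most $\rho(n_v-n_u)$ members.

We divide the walk into phases. Suppose a phase begins with $|X|=s$, $n_v=n_0$ and $\rho=\rho_0$. It uses $k=\lceil s/(2T)\rceil$, and the next phase begins as soon as $\rho\ge2\rho_0$ or $n_v\le\frac34n_0$.

Before that happens, $X$ has lost fewer than $2\rho_0\cdot n_0/4=s/2$ members. So more than $s/2>(k-1)T$ players use all the layers visited in the phase so far. By Lemma 2 applied to $S^*$, each of these layers has at least $k$ edges, and their values $\tau_k^v$ sum to at most $T$. Thus all steps are well defined, and the steps of type 2 in a phase decrease $t$ by at most $T$ in total.

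Each step of type 1 raises $\rho$ by at least $k/n_0\ge\rho_0/(2T)$, so a phase contains at most $2T$ of them. A phase therefore decreases $t$ by at most $3T$. There are at most $1+\log_2n+\log_{4/3}n$ phases, and the walk stops with $t'\le T$. Hence
$$C(S)\le T+3T\,(1+\log_2n+\log_{4/3}n)\le(4+11\log_2n)\,T.\qquad∎$$

## 4 Lower Bounds on the Price of Stability

### 4.1 Constructing Bad Instances

Our building block is the narrowing graph of [13, Theorem 2] with all edges replicated. Replication lets a small group of players form the entire population of the next block. This group leaves a block last in equilibrium, but a good state can let it pass almost immediately.

Fix $\ell\ge1$, let $k=\lceil\mathrm e\ell\rceil$, and let $h$ be a multiple of $k!$. A *staircase of multiplicity $K$* has layers labelled $r=k,k-1,\dots,\ell$ in the direction of travel. Layer $r$ has $rK$ standard edges of transit time $1$ and $(k-r)K$ special edges of transit time
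$$\lambda_r=\frac hr-\frac h{r+1}+2 .$$
Put
$$M=\Big\lceil\frac{h}{k-1}\Big(\frac k\ell-\sum_{g=\ell+1}^k\frac1g\Big)\Big\rceil .$$
Since $k/\ell\to\mathrm e$ and the sum tends to $1$, we have
$$\lim_{\ell\to\infty}\ \lim_{h\to\infty}\frac{h/\ell}{M}=\eta.\tag{3}$$

**Lemma 6.** *Let $hK$ players enter a staircase of multiplicity $K$ at time $0$.*

*(a) In every locally fastest state, the last $K$ players reach the end together, at time $k-\ell+h/\ell$.*

*(b) There is a state in which these $K$ players reach the end together by time $k$, and all players reach it by time $M+2k$.*

*Proof.* (a) Number the players from $0$. We claim that player $i$ takes a standard edge in layer $r$ and reaches its head at time $k-r+1+\lfloor i/(rK)\rfloor$. This is clear for $r=k$. For $r<k$, we use induction on the layer and on $i$. Player $i$ reaches the tail at time $k-r+\lfloor i/((r+1)K)\rfloor$, and her first available standard slot has time $k-r+\lfloor i/(rK)\rfloor$. Since $i<hK$, she waits less than $h/r-h/(r+1)+1=\lambda_r-1$ for this slot. It is therefore strictly better than any special edge, which proves the claim. For the last $K$ players, $\lfloor i/(\ell K)\rfloor=h/\ell-1$.

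(b) Split the staircase into edge-disjoint paths, $K$ of each type $g\in\{1,\dots,k\}$. A path of type $g$ uses standard edges in the layers $r\ge g$ and special edges in the layers $r<g$. Give each of the last $K$ players her own path of type $1$, which has length at most $k$.

By telescoping, a path of type $g$ has length at most $2k+(h/\ell-h/g)^+$. It can thus deliver at least $M-(h/\ell-h/g)^+$ players by time $M+2k$. The paths of types $2,\dots,k$ together can deliver at least
$$K\Big((k-1)M-\sum_{g=\ell+1}^k\Big(\frac h\ell-\frac hg\Big)\Big)\ge hK$$
players, which suffices. ∎

**Theorem 5.** *For games on tree multigraphs with at most $D$ destinations,*
$$\mathrm{PoA}=\mathrm{PoS}=2+(D-1)\eta .$$
*For those among them with a common origin and starting time $0$,*
$$\mathrm{PoA}=\mathrm{PoS}=D\eta .$$
*Both values are approached by ordered games on linear multigraphs with at most two origins.*

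*Proof.* The upper bounds follow from Lemma 1 and Theorem 3.

For a common origin, concatenate $D$ staircases with multiplicities $K_q=h^{D-q}$, for $q=1,\dots,D$. Let $h^D$ players start at the first node. For $q<D$, the $K_q=hK_{q+1}$ players with the largest indices continue after staircase $q$. All its other users have its end as their destination, and the end of staircase $D$ is the destination of all its users.

This game is ordered. By Lemmas 1 and 6(a), in every equilibrium the users of each staircase enter it together, and the last of them spend at least $h/\ell$ steps in it. So the completion time is at least $Dh/\ell$. Using Lemma 6(b) in every staircase gives a state with completion time at most $M+(D+1)k$. By (3), the ratio of these bounds tends to $D\eta$.

For two origins, replace the first staircase by a replicated version of the example in Section 2. Put $K=K_1$ and $W=(M+1)K$. The layer from $v_0$ to $v_1$ has $W$ edges of transit time $1$. The layer from $v_1$ to $v_2$ has $W$ edges of transit time $1$ and $WM$ edges of transit time $M+1$. At time $0$, let $WM$ players start at $v_1$ and another $WM$ players, with larger indices, at $v_0$. The last $K$ players continue as before, and all others have destination $v_2$.

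In equilibrium, the players from $v_1$ fill the slots of the fast edges at times $0,\dots,M-1$. The players from $v_0$ reach $v_1$ in batches of $W$ at times $1,\dots,M$. Each batch reaches $v_2$ on the fast edges $M$ steps later, so no slow edge is used. The last $K$ players therefore reach $v_2$ together at time $2M$, and the completion time is at least $2M+(D-1)h/\ell$.

For a good state, give each player from $v_1$ her own slow edge. The fast edges form $W$ edge-disjoint paths from $v_0$ to $v_2$. Give one of them to each of the last $K$ players, who then reach $v_2$ at time $2$. The remaining $MK$ paths need to carry at most $M+1$ players each, so everybody reaches $v_2$ by time $M+2$. Continuing with Lemma 6(b), we again obtain completion time at most $M+(D+1)k$. By (3), the ratio tends to $2+(D-1)\eta$. ∎

These instances have more players than a logarithmic lower bound allows, so we use a simpler family for the dependence on $n$.

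**Theorem 6.** *For games on tree multigraphs with at most $n$ players, the PoA and the PoS are $\Theta(\log n)$. The lower bound holds on linear multigraphs with unit transit times, a common origin and starting time $0$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, take $D$ layers, where layer $q$ has $2^{D-q}$ edges. Let $n=D2^D$ players start at the first node. Choose their destinations so that layer $q$ is used by exactly the $2D\cdot2^{D-q}$ players with the largest indices.

If all users of a layer reach its tail at time $t$ or later, the second half of them reach its head after time $t+D$. In equilibrium, this half consists of the players who continue. So the completion time is at least $D^2$.

On the other hand, the graph splits into $2^{D-1}$ edge-disjoint paths from the origin, of which $2^{D-q}$ use layer $q$. Assigning to each path $2D$ players whose destination is its end gives completion time less than $3D$. The ratio exceeds $D/3\ge\frac16\log_2n$. ∎

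### 4.2 Implications for Flows over Time

Lemma 5 does not depend on packets being indivisible. Consider the fluid queuing model of [9] on a tree multigraph with capacities $\nu_e>0$. Flow appears at the nodes at arbitrary locally integrable rates from time $0$ on, and all of it travels to the root. Let $z_e(t)$ be the queue volume of $e$. The continuous analogue of a UFR equilibrium is a flow that, at almost all times $t$, enters only those edges of a layer that minimize $\tau(e)+z_e(t)/\nu_e$.

**Proposition 1.** *For every $H\ge0$, such a flow delivers at least as much to the root by time $2H$ as any feasible flow over time delivers by time $H$.*

*Proof.* As in Theorem 1, it suffices to prove Lemma 5 for volumes and real times. We may assume that some edge of the layer has $\tau(e)\le H$, as otherwise $B^*(H)=0$. Let $\theta$ be the last time at which some edge $e$ satisfies both $z_e(\theta)=0$ and $\theta+2\tau(e)\le2H$. It exists because the queues are continuous and initially empty. Put $x=H-\theta/2$ and $\Phi=\sum_e\nu_e(x-\tau(e))^+$. As in (2), we have $B^*(H)\le A^*(\theta/2)+\Phi$.

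Exit times on an edge are nondecreasing in the entry time. So all flow that enters the layer by time $\theta$ leaves it by time $\theta+x\le2H$, and the queues hold at most $\Phi$ at time $\theta$. Each queue is nonempty during $(\theta,2H-2\tau(e)]$. The queues therefore release a total of $2\Phi$ in these intervals, and all of it arrives by time $2H$. Hence $B(2H)\ge A(\theta)+\Phi\ge B^*(H)$. ∎

## 5 Conclusion

We determined the makespan price of anarchy and price of stability of UFR equilibria on in-trees of parallel edges, for every number of destinations. The bound $2$ of [13] is not tight in its original setting, where the value is $\frac{\mathrm e}{\mathrm e-1}$. It becomes the exact value once players may join anywhere and at any time. The loss then grows by $\frac{\mathrm e}{\mathrm e-1}$ with each further destination, and it is at most logarithmic in the number of players.

We have not determined the constant in front of $\log n$, nor whether $2$ is tight for the sum of arrival times. Our upper bounds also say nothing about Nash equilibria that are not uniformly fastest.

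## A Appendix

### A.1 Omitted Proof of Section 2

*Proof of Lemma 1.* If a player changes her edge only in $E_v$, the arrival times and the order at $v$ stay the same. She can therefore obtain the first available slot of any edge in $E_v$. So every equilibrium is locally fastest.

In a locally fastest state, arrival times at the head of a layer are nondecreasing in the order at its tail (Lemma 3). In an ordered game, the players who start at a node have smaller indices and earlier times than those who travel to it. By induction along the graph, both rules then give the order of the indices at every node.

For the converse, assume that the inherited rule is used or that the game is ordered. Let $S$ be locally fastest, and let $S'$ arise from $S$ by a deviation of player $i$. For a node $v$ on her route, let $t_v$ be her arrival time in $S$. If she uses $E_v$, let $F_v$ be the set of her predecessors at $v$ in $S$. We prove the following about $S'$ by induction along her route:

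> The players of $F_v$ reach $v$ at the same times as in $S$ and come first at $v$, in the same order. All other users of $E_v$ reach $v$ at time $t_v$ or later.

At her origin nothing has changed. Suppose the statement holds at $v$, and let $w=v^+$. The players of $F_v$ take the same slots in $E_v$ as in $S$. Every other user of $E_v$, including $i$, takes a slot that was available to $i$ in $S$. Such a user therefore reaches $w$ at time $t_w$ or later. Players who start at $w$ or come from another layer are unaffected.

If $i$ continues beyond $w$, then $F_w$ consists of the continuing players of $F_v$ and some unaffected players. They keep their arrival times, which are at most $t_w$. They also keep their order among themselves and relative to the remaining unaffected players. It remains to see that they win ties at time $t_w$ against the users of $E_v$ outside $F_v$. Under the index rule in an ordered game, they have smaller indices. Under the inherited rule, the players of $F_v$ were ahead at $v$, and an unaffected member of $F_w$ arriving at time $t_w$ enters $w$ in a way that is ranked above $E_v$. This completes the induction, so $i$ reaches no node earlier in $S'$. ∎

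### A.2 Choice of the Tie-Breaking Rule

Under the index rule, a game that is not ordered may have no equilibrium. Take a layer with two edges followed by a layer with one edge, all of transit time $1$. Four players travel from the first node to the last. Players $1$, $2$ and $4$ start at time $0$, and player $3$ starts at time $1$.

In every locally fastest state, players $3$ and $4$ use different edges and both reach the middle node at time $2$. Player $4$ loses the tie and finishes at time $5$. By switching to the first edge of player $3$, she delays that player and finishes at time $4$. So no locally fastest state is an equilibrium, and by Lemma 1 the game has none. Under the inherited rule player $4$ keeps her lead, and this deviation gains nothing.
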